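# On the Almost Sure Convergence of a Tikhonov–Based Projection Iteration under Gaussian Perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ramlau and Teschke treat Tikhonov functionals for nonlinear operator equations by a surrogate iteration. For weighted $\ell_p$ penalties they prove convergence if the iterates have an isolated accumulation point. We show that nondegenerate Gaussian noise in the data can replace this hypothesis, for operators that are completely continuous in the coefficients and have a Lipschitz derivative.

If the derivative is injective and $1\le p<2$, then almost surely the iterates converge linearly in norm to a critical point, for every starting point of finite penalty. On each sublevel set, the expected number of steps longer than $\varepsilon$ is $O(\log(1/\varepsilon))$. For arbitrary coercive, lower semi–continuous convex penalties, the reconstructions converge almost surely, with $O(1/\varepsilon)$ such steps in expectation, if the synthesis operator is compact and a stability estimate of finite Gaussian width holds. Both results use a dimension–free bound on the number of almost critical points. An example shows that the exceptional null set cannot be removed.

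## 1 Introduction – the question and the results

We wish to solve an ill–posed equation

$$T(x)=y \tag{1.1}$$

from perturbed data $y^\delta$, where $T:X\to Y$ is a nonlinear operator between separable real Hilbert spaces. The unknown is written as $x=Ag$ with $g\in\ell_2=\ell_2(\Lambda)$, where $\Lambda$ is at most countable and $A:\ell_2\to X$ is bounded and linear. Typically $A$ is the synthesis operator of a frame, possibly followed by a compact embedding. With $G=T\circ A$ and $\alpha>0$, the Tikhonov functional is

$$J(g)=\tfrac12\|y^\delta-G(g)\|^2+\alpha\Psi(g). \tag{1.2}$$

Throughout, $T$ is Fréchet differentiable and, for some $L>0$,

$$\|T'(x)-T'(x')\|\le L\|x-x'\|, \tag{1.3}$$

$$g_k\rightharpoonup g\ \Longrightarrow\ G(g_k)\to G(g). \tag{1.4}$$

Condition (1.4) is automatic if $A$ is compact. The penalty $\Psi:\ell_2\to[0,\infty]$ is always proper, convex and lower semi–continuous, with bounded sublevel sets. The main examples are

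$$\Psi(g)=\|g\|_{p,w}=\Big(\sum_\lambda w_\lambda|g_\lambda|^p\Big)^{1/p}\quad\text{and}\quad \Psi(g)=\tfrac1p\|g\|_{p,w}^p,\qquad w_\lambda\ge1,\ 1\le p\le2. \tag{1.5}$$

We put $\partial J(g)=G'(g)^*(G(g)-y^\delta)+\alpha\partial\Psi(g)$ and call $g$ critical if $0\in\partial J(g)$.

Ramlau and Teschke [18] introduced the iteration

$$g_{k+1}=\arg\min_g J^s(g,g_k),\qquad J^s(g,a)=J(g)+\tfrac C2\|g-a\|^2-\tfrac12\|G(g)-G(a)\|^2 . \tag{1.6}$$

For one–homogeneous $\Psi$, each step is computed by projections onto a convex set. (A unitary change of coefficients in the penalty can be absorbed into $A$.) Their main result [18, Theorems 18 and 19] concerns the norms in (1.5). Weakly convergent subsequences converge in norm to critical points, and the whole sequence converges *if one of these limits is isolated*. This hypothesis refers to the sequence itself, and no rate is obtained. Related schemes are analyzed in [6, 17].

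For linear $T$, norm convergence goes back to [9], and linear rates are proved in [7, 14]. For nonconvex functionals, convergence of the whole sequence is usually derived from a Kurdyka–Łojasiewicz inequality [2, 13] or a growth condition [4]. Neither follows from smoothness, and smooth descent methods can fail to converge [1, 5]. Without such structure, the usual descent estimate bounds the number of steps longer than $\varepsilon$ by $O(\varepsilon^{-2})$. In finite dimensions, generic linear perturbations are known to give nondegenerate critical points for lower–$C^2$ functions [11], and finitely many regular ones for semi–algebraic functions [10]. Smoothed complexity of first–order methods is studied in [8].

We work in infinite dimensions, with no smoothness beyond (1.3). Let $(e_j)$ be an orthonormal basis of a Hilbert space $\mathcal Y$, and let

$$\zeta=\sum_j\sigma_j\nu_je_j,\qquad \sigma_j>0,\quad \sum_j\sigma_j^2<\infty,$$

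with independent standard normal $\nu_j$. Every centered nondegenerate Gaussian vector has this form. Let $\mathcal N=\ker A$, and let $\Pi$ be the orthogonal projection onto $\mathcal N^\perp$. We consider two models.

- **(D) Noise in the data.** Here $\mathcal Y=Y$ and $y^\delta=y+\zeta$. Every $\zeta$ is called admissible, and we set $S=G$. The functional and the iteration are unchanged.
- **(P) A shift of the penalty.** Here $y^\delta$ is fixed, $\mathcal Y=\mathcal N^\perp$, and $\Psi\ge\|\cdot\|$ as in [18]. We replace $\Psi$ by $\Psi-\langle\zeta,\cdot\rangle/\alpha$, call $\zeta$ admissible if $\|\zeta\|\le\alpha/2$, and set $S=\Pi$. For one–homogeneous $\Psi$, this translates the convex set onto which one projects.

In both models the resulting functional has the form

$$J_\zeta(g)=J_0(g)-\langle\zeta,S(g)\rangle+\mathrm{const}(\zeta). \tag{1.7}$$

For model (D), with $C$ chosen as in [18], we prove the following.

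1. Let $\Psi$ be as in (1.5), with $A$ compact if $p=2$, and let every $T'(x)$ be injective. Then, outside one null set of data, (1.6) converges linearly in $\ell_2$ from every starting point of finite penalty. On each sublevel set, the expected number of steps longer than $\varepsilon$ is $O(\log(1/\varepsilon))$ (Theorem 9).
2. Let $\Psi$ be arbitrary, let $A$ be compact, and assume the stability and width condition of Theorem 10. Then almost surely $Ag_k$ converges in $X$. On each sublevel set, the expected number of steps longer than $\varepsilon$ is $O(1/\varepsilon)$, with an explicit constant that involves no dimension.

In model (P), the first result needs no injectivity. The second needs no stability assumption on $T$ if $A$ is Hilbert–Schmidt and $\zeta$ has covariance $\sigma^2A^*A$ (Corollary 11). As in [18], the limits come from critical points, which need not be global minimizers. The constants depend on $\alpha$ and on the law of $\zeta$, and we claim no uniformity as the noise tends to zero.

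The main new tool is Proposition 4. Its proof combines Minty's extension argument [16] with Vitale's inequality for the Wills functional [20]. The study of almost critical values goes back to Yomdin [21], and the Lipschitz parametrization in Lemma 8 is related to the one in [11].

Section 2 collects the descent properties of (1.6). Section 3 contains the counting argument, and Section 4 verifies its hypothesis for $\ell_p$ penalties. The main theorems are proved in Section 5, and Section 6 gives examples.

## 2 On the descent properties of the iteration

Following [2], we call $(g_k)$ a *descent sequence* with constants $\beta,\beta'>0$ if $J(g_0)<\infty$ and, with $d_k=\|g_{k+1}-g_k\|$,

$$J(g_{k+1})\le J(g_k)-\beta d_k^2,\qquad \|\xi_{k+1}\|\le\beta'd_k\ \text{ for some }\xi_{k+1}\in\partial J(g_{k+1}). \tag{2.1}$$

Our results hold for all such sequences. Lemmas 1 and 3 are essentially contained in [18], and we include the short proofs.

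**Lemma 1** *Let $J(g_0)\le\rho$ with $\rho>0$, let $b=\sup\{\|G'(g)\|:\alpha\Psi(g)\le\rho\}$, and let $C>0$ satisfy*

$$C\ge2\max\{b^2,\ L\|A\|^2\sqrt{2\rho}\}. \tag{2.2}$$

*Then (1.6) defines a unique sequence. It satisfies (2.1) with $\beta=C/4$ and $\beta'=3C/2$.*

*Proof.* Let $J(a)\le\rho$, $e=\|y^\delta-G(a)\|\le\sqrt{2\rho}$ and $d=\|g-a\|$. Then

$$J^s(g,a)=\tfrac12e^2-\langle y^\delta-G(a),G(g)-G(a)\rangle+\tfrac C2d^2+\alpha\Psi(g).$$

The gradient of the second term has Lipschitz constant at most $C/2$. Hence $J^s(\cdot,a)$ is strongly convex, and its unique minimizer $a^+$ is characterized by

$$G'(a^+)^*(y^\delta-G(a))-C(a^+-a)\in\alpha\partial\Psi(a^+). \tag{2.3}$$

Taylor's formula gives

$$J^s(g,a)-\alpha\Psi(g)\ge\tfrac12e^2-ebd+\tfrac C4d^2\ge\tfrac12(e-bd)^2\ge0.$$

Thus $\alpha\Psi(a^+)\le J^s(a^+,a)\le J(a)\le\rho$, and $\|G'\|\le b$ on the segment $[a,a^+]$. With $d=\|a^+-a\|$ we obtain

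$$J(a^+)\le J(a)-\tfrac C2d^2+\tfrac12b^2d^2\le J(a)-\tfrac C4d^2.$$

By (2.3), the vector $G'(a^+)^*(G(a^+)-G(a))-C(a^+-a)$ lies in $\partial J(a^+)$. Its norm is at most $\frac32Cd$. Induction completes the proof. □

The choice of $C$ in [18, (2.2)] satisfies (2.2) with $\rho=J(g_0)$. The next lemma, a fact of classical type, lets us dispense with the continuity assumption on $T'^*$ made in [18].

**Lemma 2** *If $g_k\rightharpoonup g$, then $G'(g_k)\to G'(g)$ in operator norm. If $g$ and $z$ range over bounded sets, the vectors $G'(g)^*z$ form a relatively compact subset of $\mathcal N^\perp$.*

*Proof.* The difference quotient $(G(g+th)-G(g))/t$ differs from $G'(g)h$ by at most $\frac12tL\|A\|^2\|h\|^2$. By (1.4), therefore, $g_k\rightharpoonup g$ and $h_k\rightharpoonup h$ imply $G'(g_k)h_k\to G'(g)h$. In particular, $G'(g)$ is compact.

For unit vectors $h_k$, it follows that $(G'(g_k)-G'(g))h_k\to0$ along every subsequence on which $h_k$ converges weakly. This proves the first claim. Consequently, $g_k\rightharpoonup g$ and $z_k\rightharpoonup z$ imply $G'(g_k)^*z_k\to G'(g)^*z$. Finally, $\operatorname{ran}G'(g)^*\subset\operatorname{ran}A^*\subset\mathcal N^\perp$. □

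**Lemma 3** *A descent sequence is bounded and satisfies $\sum d_k^2\le J(g_0)/\beta$. Every weak accumulation point $g^\star$ is critical, and $J(g^\star)\le J(g_0)$.*

*Proof.* The first statement follows from (2.1). Along a subsequence with weak limit $g^\star$, (1.4) and Lemma 2 show that

$$\xi_k+G'(g_k)^*(y^\delta-G(g_k))\in\alpha\partial\Psi(g_k)$$

converges in norm to $G'(g^\star)^*(y^\delta-G(g^\star))$. Since $\Psi$ is weakly lower semi–continuous, we may pass to the limit in the subgradient inequality and in $J(g_k)\le J(g_0)$. □

## 3 On the number of almost critical points

Let weights $\gamma_j\ge0$ be given. For $x\in\mathcal Y$ with coefficients $x_j=\langle x,e_j\rangle$, put

$$|x|_\gamma^2=\sum_j\gamma_jx_j^2,\qquad \tilde x=(\gamma_jx_j/\sigma_j)_j .$$

A bounded set $D\subset\operatorname{dom}\Psi$ has *width at most $W$* if $\{\tilde x:x\in S(D)\}$ is a bounded set of square summable sequences and

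$$\mathbb E\max_{x\in S(F)}\sum_j\nu_j\tilde x_j\le W\qquad\text{for all finite }F\subset D .$$

By the Cauchy–Schwarz inequality, $|\cdot|_\gamma$ is then bounded on $S(D)$.

For $\tau>0$, we call $g\in D$ *$\tau$–proximal for $\zeta$* if

$$\inf_{g'\in D}\Big\{J_\zeta(g')-J_\zeta(g)+\tfrac14|S(g')-S(g)|_\gamma^2\Big\}>-\tau. \tag{3.1}$$

By (1.7), this makes sense for every $\zeta\in\mathcal Y$. Let $n_\tau(\zeta)$ be the supremum of all $n$ for which there are $\tau$–proximal points $g^1,\dots,g^n$ with

$$|S(g^i)-S(g^j)|_\gamma^2>16\tau|i-j|\qquad(i\ne j). \tag{3.2}$$

We use two facts about centered Gaussian processes. Vitale's inequality [20] states that a bounded process $U$ satisfies

$$\mathbb E\exp\sup_x\big(U(x)-\tfrac12\operatorname{Var}U(x)\big)\le\exp\mathbb E\sup_xU(x). \tag{3.3}$$

The Sudakov–Fernique inequality [19] states that $\mathbb E\max U_i\le\mathbb E\max V_i$ for finite families with $\operatorname{Var}(U_i-U_j)\le\operatorname{Var}(V_i-V_j)$ for all $i,j$.

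**Proposition 4** *If $D$ has width at most $W$, then $n_\tau$ is measurable and*

$$\mathbb E\,n_\tau\le2e^{1+W}\qquad\text{for every }\tau>0 .$$

*Proof.* **Step 1: reduction to a finite set.** The set $D$ is separable for the pseudometric

$$|J_0(g)-J_0(g')|+\|S(g)-S(g')\|+|S(g)-S(g')|_\gamma.$$

Conditions (3.1) and (3.2) are open in $\zeta$ and in this pseudometric. Hence $n_\tau$ is the increasing limit of the measurable counts obtained by taking the $g^i$ from finite sets $F$ that exhaust a countable dense subset. By monotone convergence it suffices to treat one such $F$. Restricting the infimum in (3.1) to $F$ can only increase the count, so we may assume $D=F$.

Let $E$ be the linear span of $S(F)$, and let $K$ be its convex hull. Only the projection of $\zeta$ onto $E$ matters now, and we denote it again by $\zeta$. Let $\mathcal P$ be the set of pairs $(\zeta,S(g))$ such that $g$ is $\tau$–proximal for $\zeta$. Adding two instances of (3.1) and using (1.7), we find

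$$\langle\zeta-\zeta',x-x'\rangle+\tfrac12|x-x'|_\gamma^2\ge-2\tau\qquad\text{for }(\zeta,x),(\zeta',x')\in\mathcal P. \tag{3.4}$$

Let $\omega$ be a centered Gaussian vector in $E$, independent of $\zeta$, with $\operatorname{Var}\langle\omega,x\rangle=\tau|x|_\gamma^2$ for $x\in E$. Define

$$\mathcal L_x(\omega)=\exp\frac{\langle\omega,x\rangle-\frac12|x|_\gamma^2}{\tau},\qquad Z(\zeta,\omega)=\max\{\mathcal L_x(\omega):(\zeta,x)\in\mathcal P\},$$

where $\max\emptyset=0$.

**Step 2: a lower bound for $Z$.** Direct computation gives

$$\mathbb E\mathcal L_x=1,\qquad \mathbb E\sqrt{\mathcal L_x\mathcal L_{x'}}=\exp\big(-|x-x'|_\gamma^2/(8\tau)\big).$$

Nonnegative numbers satisfy $\max a_i\ge\sum a_i-\sum_{i<j}\sqrt{a_ia_j}$. For fixed $\zeta$ and points as in (3.2), we therefore have

$$\mathbb E_\omega Z\ge n-\sum_{i<j}e^{-2(j-i)}\ge n/2.$$

Thus $\mathbb En_\tau\le2\,\mathbb EZ$.

**Step 3: an extension argument.** We claim that for each $u\in E$ there is an $\bar x\in K$ such that

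$$\varphi_{\zeta,x}(\bar x):=\langle u-\zeta,x-\bar x\rangle+\tfrac12|\bar x|_\gamma^2-\tfrac12|x|_\gamma^2\le\tau\qquad\text{for all }(\zeta,x)\in\mathcal P. \tag{3.5}$$

Take finitely many pairs $(\zeta^a,x^a)\in\mathcal P$ and convex weights $t_a$. At $\bar x=\sum t_ax^a$, inequality (3.4) gives

$$\sum_at_a\varphi_{\zeta^a,x^a}(\bar x)=-\tfrac12\sum_{a,b}t_at_b\Big(\langle\zeta^a-\zeta^b,x^a-x^b\rangle+\tfrac12|x^a-x^b|_\gamma^2\Big)\le\tau .$$

The functions $\varphi_{\zeta,x}$ are convex and continuous. By the minimax theorem, any finitely many of the inequalities (3.5) have a common solution in $K$. Since $K$ is compact, the claim follows.

**Step 4: an upper bound for $Z$.** Put $u=\zeta+\omega$. By (3.5),

$$Z(\zeta,\omega)\le e\,\mathcal L_{\bar x}(\omega),$$

where $\bar x$ depends only on $u$. Let $U(x)=\mathbb E[\langle\omega,x\rangle\mid u]/\tau$. This is a centered Gaussian process, linear in $x$. The process $\langle\omega,x\rangle/\tau-U(x)$ is independent of $u$ and has variance $|x|_\gamma^2/\tau-\operatorname{Var}U(x)$. Integrating it out for each fixed $u$, and then applying (3.3), we get

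$$\mathbb EZ\le e\,\mathbb E\exp\max_{x\in K}\big(U(x)-\tfrac12\operatorname{Var}U(x)\big)\le\exp\Big(1+\mathbb E\max_{x\in S(F)}U(x)\Big).$$

No measurable choice of $\bar x$ is needed, since the estimate is made separately for each $u$.

For $x\in E$, write $U(x)=\langle u,x'\rangle$ with $x'\in E$. Then

$$\operatorname{Var}U(x)=\operatorname{Cov}\big(\langle\omega,x\rangle/\tau,\langle u,x'\rangle\big)=\sum_j\gamma_jx_jx_j'\le\|\tilde x\|\big(\operatorname{Var}\langle\zeta,x'\rangle\big)^{1/2}\le\|\tilde x\|\big(\operatorname{Var}U(x)\big)^{1/2}.$$

Hence $\operatorname{Var}U(x)\le\|\tilde x\|^2$. We apply this to differences of points of $S(F)$. The Sudakov–Fernique inequality gives $\mathbb E\max_{S(F)}U\le W$, and so $\mathbb EZ\le e^{1+W}$. □

We now connect this bound with the iteration. Fix a level $\rho>0$ and a Borel set $\Omega$ of admissible $\zeta$. A pair $(\zeta,g)$ is *$r$–critical* if $\zeta\in\Omega$, $J_\zeta(g)\le\rho$, and some $\xi\in\partial J_\zeta(g)$ has $\|\xi\|\le r$. Let $D_r$ be the set of all $g$ that occur in such pairs. In both models,

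$$D_r\subset B_\rho:=\{g:\Psi(g)\le2\rho/\alpha\}.$$

Let $R>0$ be a bound for the norm on $B_\rho$.

Let $v\in\partial\Psi(g)$ be the subgradient that enters $\xi$, and let $h=g'-g$. Since $\|y^\delta-G(g)\|\le\sqrt{2\rho}$, expansion of the discrepancy and (1.3) give

$$J_\zeta(g')-J_\zeta(g)\ge\langle\xi,h\rangle+\alpha\mathcal D-\tfrac M2\|Ah\|^2, \tag{3.6}$$

where

$$M=L\sqrt{2\rho},\qquad \mathcal D=\Psi(g')-\Psi(g)-\langle v,h\rangle\ge0 .$$

For $\theta\in\{1,2\}$ we introduce the following condition.

**(H$_\theta$)** There are $r_0\in(0,\infty]$, $\kappa>0$, weights $\gamma_j$, and a partition of $D_{r_0}$ into $m<\infty$ pieces of width at most $W<\infty$, such that

$$J_\zeta(g')-J_\zeta(g)\ge-\tfrac14|S(g')-S(g)|_\gamma^2-\kappa r^\theta \tag{3.7}$$

whenever $(\zeta,g)$ is $r$–critical, $r\le r_0$, and $g'$ lies in the same piece as $g$.

**Proposition 5** *Assume* (H$_\theta$)*, fix $\beta,\beta'$, and let $0<\beta'r\le r_0$. There is a random variable with expectation at most*

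$$2me^{1+W}\big(1+40\kappa\beta'^{\,\theta}r^{\theta-2}/\beta\big)$$

*that bounds $\#\{k:r/2<d_k\le r\}$ for all $\zeta\in\Omega$ and all descent sequences of $J_\zeta$ with these constants and $J_\zeta(g_0)\le\rho$.*

*Proof.* Put $\tau=2\kappa(\beta'r)^\theta$ and $l=\lceil20\tau/(\beta r^2)\rceil$. If $r/2<d_k\le r$, then $g_{k+1}$ is $\tau$–proximal in its piece, by (2.1) and (3.7).

List these iterates within one piece in their natural order. Consecutive values of $J_\zeta$ drop by more than $\beta r^2/4$. Keep every $l$-th entry, beginning with the first. The remaining points $g^1,g^2,\dots$ satisfy

$$J_\zeta(g^i)-J_\zeta(g^j)>5\tau(j-i)\qquad(i<j).$$

Testing (3.1) at $g^i$ with $g'=g^j$ gives (3.2). The list therefore has at most $l\,n_\tau(\zeta)$ entries. Summing over the pieces and applying Proposition 4 proves the assertion. □

## 4 On the curvature of the $\ell_p$ penalties

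In this section we make the following assumption.

**(L)** The penalty is as in (1.5), and $A$ is compact if $p=2$. In model (D), every $T'(x)$ is injective and $\Omega=Y$. In model (P), $\Omega$ is compact.

In both models we then have $\ker S'(g)=\mathcal N$ for all $g$. We first show that the penalty compensates for the nonconvexity in all but finitely many directions.

**Lemma 6** *Assume* (L)*. There are $r_0,\mu,c,\kappa>0$, an orthogonal projection $Q$ onto a finite–dimensional subspace of $\mathcal N^\perp$, and a finite partition of $D_{r_0}$, such that*

$$J_\zeta(g+h)-J_\zeta(g)\ge\mu\|\Pi h\|^2-c\|Qh\|^2-\kappa r^2 \tag{4.1}$$

*whenever $(\zeta,g)$ is $r$–critical, $r\le r_0$, and $g'=g+h$ lies in the same piece as $g$.*

*Proof.* By Lemma 2, and by compactness of $\Omega$ in model (P), the vectors $v-\xi/\alpha$ lie in a fixed compact subset of $\mathcal N^\perp$. For $r_0\le\alpha$ we thus have $\|v\|\le b$ with a fixed $b$. Moreover, for each $\epsilon>0$ there are a finite set $I\subset\Lambda$ and a finite–dimensional space $V\subset\mathcal N^\perp$ such that, for all sufficiently small $r_0$,

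$$|v_\lambda|\le\epsilon\quad(\lambda\notin I),\qquad\operatorname{dist}(v,V)\le\epsilon. \tag{4.2}$$

Since $g'\in D_{r_0}$, the same bounds hold for some $v'\in\partial\Psi(g')$.

*The case $p=1$.* Take $\epsilon=1/2$. Then every element of $D_{r_0}$ is supported in $I$. We partition $D_{r_0}$ by sign patterns $s\in\{0,\pm1\}^I$ and put $\mathcal N_s=\mathcal N\cap\ell_2(\operatorname{supp}s)$.

Since $\xi-\alpha v\in\mathcal N^\perp$, the projection of $\xi$ onto $\mathcal N_s$ equals that of $(\alpha w_\lambda s_\lambda)_\lambda$. It depends only on $s$, and its norm is at most $r_0$. There are finitely many patterns, so after decreasing $r_0$ this projection always vanishes. For $h\in\ell_2(\operatorname{supp}s)$, equivalence of norms in finite dimensions gives

$$|\langle\xi,h\rangle|\le r\operatorname{dist}(h,\mathcal N_s)\le c_1r\|\Pi h\|.$$

Let $Q$ project onto $\Pi\ell_2(I)$, so that $Qh=\Pi h$. Now (3.6) yields (4.1) with $\mu=1$, $c=2+M\|A\|^2/2$ and $\kappa=c_1^2/4$.

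*The case $1<p\le2$.* The pieces are $D_{r_0}\cap\{0\}$, where there is nothing to prove, and $D_{r_0}\setminus\{0\}$. For the norm penalty put $t=\Psi(g)$ and $t'=\Psi(g')$. For the power penalty put $t=t'=1$. Let

$$\hat g=g/t,\qquad \hat g'=g'/t',\qquad z=t'(\hat g'-\hat g)=h-(t'-t)\hat g .$$

In both cases $v_\lambda=w_\lambda|\hat g_\lambda|^{p-1}\operatorname{sgn}\hat g_\lambda$. With $\Phi=\frac1p\|\cdot\|_{p,w}^p$ we have

$$\mathcal D=t'\big(\Phi(\hat g')-\Phi(\hat g)-\langle v,\hat g'-\hat g\rangle\big)\ge\frac{p-1}{2t'}\sum_{\lambda:\,z_\lambda\ne0}\max\{|\hat g_\lambda|,|\hat g'_\lambda|\}^{p-2}z_\lambda^2. \tag{4.3}$$

For the norm, the identity uses $\langle v,\hat g\rangle=1$ and $\Phi(\hat g)=\Phi(\hat g')$. The inequality is Taylor's formula in each coordinate. Since $t'$ is bounded and $|\hat g_\lambda|\le|v_\lambda|^{1/(p-1)}$, with the analogous bound for $\hat g'$, we get $\alpha\mathcal D\ge2\mu_0\|z\|^2$ for some $\mu_0>0$.

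We claim that there is a finite–rank orthogonal projection $Q_1$, with range in $\mathcal N^\perp$, such that

$$\alpha\mathcal D\ge\mu_0\|z\|^2+M\|Az\|^2-M\|A\|^2\|Q_1z\|^2. \tag{4.4}$$

If $p=2$, take a spectral projection of the compact operator $A^*A$ with $M\|A-AQ_1\|^2\le\mu_0$.

If $p<2$, let $z^{\rm out}$ be the part of $z$ outside $I$. For small $\epsilon$, (4.2) and (4.3) give $\alpha\mathcal D\ge2M\|A\|^2\|z^{\rm out}\|^2$. Let $Q_1$ project onto $\Pi\ell_2(I)$. The vector $z_1=(\Pi-Q_1)z$ is orthogonal to $\ell_2(I)$, so $\|z_1\|^2=\langle z_1,z\rangle=\langle z_1,z^{\rm out}\rangle$. Hence

$$\|Az\|^2\le\|A\|^2\|\Pi z\|^2\le\|A\|^2\big(\|Q_1z\|^2+\|z^{\rm out}\|^2\big).$$

Averaging the two lower bounds for $\alpha\mathcal D$ proves (4.4).

Either $t=t'$ or $\|\hat g\|\le1$. Substituting $z=h-(t'-t)\hat g$ in (4.4), we therefore obtain

$$\alpha\mathcal D\ge\tfrac{\mu_0}2\|h\|^2+\tfrac M2\|Ah\|^2-c_2\big(\|Q_1h\|^2+(t'-t)^2\big).$$

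For the norm penalty, $\langle v,h\rangle\le t'-t\le\langle v',h\rangle$. We apply (4.2) once more, with $2c_2\epsilon^2\le\mu_0/4$, a new space $V$ and a smaller $r_0$. Let $Q$ project onto $\operatorname{ran}Q_1+V$. Then $|t'-t|\le b\|Qh\|+\epsilon\|h\|$ for both penalties, and (3.6) becomes

$$J_\zeta(g')-J_\zeta(g)\ge-r\|h\|+\tfrac{\mu_0}4\|h\|^2-c\|Qh\|^2 .$$

This gives (4.1) with $\mu=\mu_0/8$ and $\kappa=2/\mu_0$. □

The remaining directions are controlled by finitely many coefficients of $S$. Let $P_n$ denote the projection onto $\operatorname{span}\{e_1,\dots,e_n\}$.

**Proposition 7** *Under* (L)*, condition* (H$_2$) *holds with $|x|_\gamma^2=\gamma\|P_nx\|^2$ for some $n$ and some number $\gamma>0$.*

*Proof.* With the constants of Lemma 6, choose $\epsilon>0$ with $2c\epsilon^2\le\mu$. Let $(q_i)$ be an orthonormal basis of $\operatorname{ran}Q$, and let $\|a\|\le R$. Since $\ker S'(a)=\mathcal N$, the range of $S'(a)^*$ is dense in $\mathcal N^\perp$. Hence there are finite linear combinations $z_i$ of the $e_j$ with

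$$\sum_i\|q_i-S'(a)^*z_i\|^2<\epsilon^2.$$

The ball of radius $R$ is weakly compact and weakly metrizable. By Lemma 2, the inequality persists on a convex, relatively weakly open neighbourhood of $a$ in this ball. If $g$ and $g'=g+h$ lie in that neighbourhood, then

$$\langle q_i,h\rangle=\langle z_i,S(g')-S(g)\rangle+\int_0^1\langle q_i-S'(g+th)^*z_i,\Pi h\rangle\,dt .$$

Finitely many such neighbourhoods cover the ball. Thus there are common constants $n$ and $c_3>0$ such that, on each of them,

$$\|Qh\|\le c_3\|P_n(S(g')-S(g))\|+\epsilon\|\Pi h\|.$$

Refine the partition of Lemma 6 accordingly. Then (4.1) gives (3.7) with $\gamma=8cc_3^2$. The widths are finite because only $n$ weights are nonzero and $S(B_\rho)$ is bounded. □

## 5 Convergence properties of the iteration

For the linear rate we need one further consequence of Proposition 7.

**Lemma 8** *Assume* (L)*. For almost every $\zeta\in\Omega$ there are integers $m_0,\kappa_0$ with the following property. Among any $m_0$ pairs $(g,\xi)$ with $J_\zeta(g)\le\rho$, $\xi\in\partial J_\zeta(g)$ and $\|\xi\|\le r_0$, there are two that satisfy*

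$$|J_\zeta(g)-J_\zeta(g')|\le\kappa_0\big(\|\xi\|^2+\|\xi'\|^2\big). \tag{5.1}$$

*Proof.* The exceptional set is a countable intersection of projections of Borel subsets of Polish spaces. It is therefore analytic, hence universally measurable [15]. Write $\zeta=s+\zeta^\perp$ with $s=P_n\zeta\in\mathbb R^n$. By Fubini's theorem, it suffices to fix $\zeta^\perp$ and prove the claim for Lebesgue almost every $s$.

Fix a piece of the partition. Consider all triples $(s,g,r)$ such that $g$ lies in this piece, $r\le r_0$, and $(s+\zeta^\perp,g)$ is $r$–critical. We may assume that such triples exist. Put $u=s+\gamma P_nS(g)$. Adding two instances of (3.7) gives

$$\|u-u'\|^2\ge\|s-s'\|^2-2\gamma\kappa(r^2+r'^2).$$

Hence $\|s-s'\|\le\|u-u'\|+c_4(r+r')$ with $c_4=\sqrt{2\gamma\kappa}$. Define

$$H_j(a)=\inf_{(s,g,r)}\big\{s_j+\|a-u\|+c_4r\big\},\qquad a\in\mathbb R^n,\quad j=1,\dots,n.$$

The preceding inequality shows that $|H_j(u)-s_j|\le c_4r$ for every triple. In particular, $H:\mathbb R^n\to\mathbb R^n$ is finite and Lipschitz.

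By Rademacher's theorem and the area formula [12], for almost every $s$ the map $H$ has an invertible derivative at every point of $H^{-1}(s)$. Fix such an $s$. The corresponding vectors $u$ lie in a compact ball. This ball meets $H^{-1}(s)$ in a finite set $\mathcal Z$, and on the ball

$$\operatorname{dist}(a,\mathcal Z)\le\mathrm{const}\cdot\|H(a)-s\|.$$

If the intersection is empty, the same estimate holds with any one–point set $\mathcal Z$.

It follows that $\operatorname{dist}(u,\mathcal Z)\le c_5r$. Two triples with this $s$ and the same nearest point in $\mathcal Z$ satisfy

$$\gamma\|P_n(S(g)-S(g'))\|\le c_5(r+r').$$

With $r=\|\xi\|$ and $r'=\|\xi'\|$, inequality (3.7), applied in both directions, gives (5.1). There are finitely many pieces, so the pigeonhole principle completes the proof. □

For fixed $\rho,\beta,\beta'$ and $\zeta\in\Omega$, let $N_\varepsilon(\zeta)$ be the supremum of $\#\{k:d_k>\varepsilon\}$ over all descent sequences of $J_\zeta$ with these constants and $J_\zeta(g_0)\le\rho$. Put $N_\varepsilon=0$ if there is no such sequence or if $\zeta\notin\Omega$. A bound for the expectation of a count means that the count is dominated by a random variable obeying that bound.

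Thus $N_\varepsilon+1$ bounds the number of steps taken under the stopping rule $d_k\le\varepsilon$ of [18], even if the starting point depends on the data.

**Theorem 9** *Assume (1.3) and (1.4). Let $\Psi$ be as in (1.5), with $1\le p<2$, or with $p=2$ and $A$ compact. Consider either model* (D) *with $T'(x)$ injective for all $x$, or model* (P)*.*

*(a) For almost every admissible $\zeta$, every descent sequence of $J_\zeta$ converges in norm to a critical point $g^\star$, and*

$$\|g_k-g^\star\|=O(q^k)\qquad\text{for some }q<1 .$$

*In particular, this holds for (1.6) with any $g_0\in\operatorname{dom}\Psi$ and any $C$ as in Lemma 1.*

*(b) Fix $\rho,\beta,\beta'$. Let $\Omega=Y$ in model* (D)*, and let $\Omega$ be any compact set of admissible shifts in model* (P)*. There is a constant $c$, independent of $\varepsilon$, such that*

$$\mathbb EN_\varepsilon\le c\log(1/\varepsilon)\qquad(0<\varepsilon\le1/2).$$

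*Proof.* (a) Discard the null sets of Lemma 8 for all $\rho\in\mathbb N$. In model (P), do so for countably many compact sets $\Omega$ that exhaust the admissible shifts up to a null set.

Consider a descent sequence for one of the remaining $\zeta$, and put $J_k=J_\zeta(g_k)$. Then $J_k\downarrow J_\infty$ and $\xi_k\to0$. The closed intervals with center $J_k$ and radius $\kappa_0\|\xi_k\|^2$ therefore shrink to $J_\infty$. If infinitely many of them missed $J_\infty$, we could select $m_0$ pairwise disjoint ones with $\|\xi_k\|\le r_0$. This contradicts (5.1). Hence, for all large $k$,

$$J_{k+1}-J_\infty\le\kappa_0\beta'^2d_k^2\le\frac{\kappa_0\beta'^2}{\beta}(J_k-J_{k+1}).$$

It follows that $J_k-J_\infty=O(q^{2k})$ with $q^2=\kappa_0\beta'^2/(\beta+\kappa_0\beta'^2)$. By (2.1), $d_k=O(q^k)$. The sequence thus converges at the stated rate, and its limit is critical by Lemma 3.

(b) By Proposition 7, we may apply Proposition 5 with $\theta=2$ to each $r=2^i\varepsilon$ with $i\ge1$ and $\beta'r\le r_0$. There are $O(\log(1/\varepsilon))$ such scales, and the bound is the same for each. Every remaining step longer than $\varepsilon$ has $d_k>r_0/(2\beta')$. By Lemma 3, there are at most $4\rho\beta'^2/(\beta r_0^2)$ of these. □

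A general convex penalty need not have the curvature used in Section 4. Proposition 4, however, allows infinitely many nonzero weights $\gamma_j$, so no reduction to finite dimensions is required.

**Theorem 10** *Assume (1.3), let $A$ be compact, and let $\Psi\ge0$ be any proper, convex, lower semi–continuous penalty with bounded sublevel sets. Consider model* (D) *or* (P)*, with $\Omega$ the set of all admissible $\zeta$. Suppose that for each $\rho>0$ there are weights $\gamma_j\ge0$ for which $B_\rho$ has width at most $W_\rho<\infty$ and*

$$\|Ag-Ag'\|\le|S(g)-S(g')|_\gamma\qquad(g,g'\in B_\rho). \tag{5.2}$$

*Put $W=2L\sqrt{2\rho}\,W_\rho$.*

*(a) The expected number of distinct reconstructions $Ag$, where $\zeta$ is admissible, $g$ is critical and $J_\zeta(g)\le\rho$, is at most $2e^{1+W}$.*

*(b) For almost every admissible $\zeta$ and every descent sequence of $J_\zeta$, the reconstructions $Ag_k$ converge in the norm of $X$ to $Ag^\star$ for a critical point $g^\star$. If $A$ is injective, then also $g_k\rightharpoonup g^\star$.*

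*(c) For all $\varepsilon>0$,*

$$\mathbb EN_\varepsilon\le8\big(1+20\beta'/\beta\big)\,e^{1+W}\,\frac R\varepsilon .$$

*For the iteration (1.6), $\beta'/\beta=6$.*

*Proof.* Replace $\gamma_j$ by $2M\gamma_j$, so that $B_\rho$ has width at most $W$. In (3.6), use $\mathcal D\ge0$, $|\langle\xi,h\rangle|\le2Rr$ and (5.2). This gives (H$_1$) with one piece, $r_0=\infty$ and $\kappa=2R$.

(a) By (3.7) with $r=0$, a critical point below the level $\rho$ is $\tau$–proximal for every $\tau>0$. By (5.2), any finite family of such points with distinct reconstructions satisfies (3.2) for small $\tau$. The number in question is therefore at most $\liminf_{k\to\infty}n_{1/k}$. Fatou's lemma and Proposition 4 give the bound.

(b) Almost surely, the number in (a) is finite for every $\rho\in\mathbb N$. The sequence $(Ag_k)$ is relatively compact, and by Lemma 3 its accumulation points belong to one of these finite sets. Since $\|Ag_{k+1}-Ag_k\|\to0$, there is only one accumulation point. If $A$ is injective, the bounded sequence $(g_k)$ then has only one weak accumulation point.

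(c) Every step has length at most $2R$. Apply Proposition 5 to $r=2^i\varepsilon$ for all $i\ge1$ with $2^i<4R/\varepsilon$. The resulting bounds sum to at most

$$2e^{1+W}\Big(\frac{4R}\varepsilon+\frac{80R\beta'}{\beta\varepsilon}\Big).$$

This is the stated estimate. □

**Corollary 11** *Assume (1.3), let $A$ be Hilbert–Schmidt, and consider model* (P) *with covariance $\sigma^2A^*A$, where $\sigma>0$ is arbitrary. Then Theorem 10 applies with $W_\rho=R\|A\|_{HS}/\sigma$.*

*Proof.* Let $(e_j)$ be an eigenbasis of $A^*A$ in $\mathcal N^\perp$, with eigenvalues $a_j^2>0$. Then $\sigma_j=\sigma a_j$. With $\gamma_j=a_j^2$, (5.2) is an equality. For $x=\Pi g$ with $g\in B_\rho$,

$$\sum_j\nu_j\tilde x_j\le\frac R\sigma\Big(\sum_ja_j^2\nu_j^2\Big)^{1/2}.$$

The right side has expectation at most $R\|A\|_{HS}/\sigma$. □

## 6 Illustration

We first verify the hypotheses of Theorem 10 for noise in the data.

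**Example 12 (a Hammerstein operator).** Let $X=Y=L_2(\mathbb T)$ on the circle, and let $(e_j)_{j\ge1}$ be the real trigonometric basis, ordered by frequency. Put

$$T(x)=\sum_jj^{-1}\langle\phi\circ x,e_j\rangle e_j,$$

where $\phi$ is smooth, $\phi'\ge1$, and $\phi',\phi''$ are bounded. The multiplier $e_j\mapsto e_j/j$ maps $L_1$ boundedly into $L_2$, which gives (1.3).

Let $A$ be bounded from $\ell_2$ into $H^3(\mathbb T)$, hence compact into $X$, and let $\sigma_j=\sigma/j$. With $\gamma_j=j^2$,

$$|T(x)-T(x')|_\gamma=\|\phi\circ x-\phi\circ x'\|\ge\|x-x'\|.$$

For $g\in B_\rho$, the functions $\phi\circ Ag$ are bounded in $H^3$. The sequences

$$\gamma_j\langle G(g),e_j\rangle/\sigma_j=j^2\langle\phi\circ Ag,e_j\rangle/\sigma$$

therefore have the form $(z_j/j)_j$ with $z$ bounded in $\ell_2$. Since $\sum j^{-2}<\infty$, the width is finite. Theorem 10 thus applies in model (D) to every penalty considered in this paper.

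The next example shows that the null set in Theorem 9 is needed, even for convergence without a rate. It adapts the spiral phenomenon of [1, 5] to (1.6).

**Example 13 (exceptional data).** Let $\ell_2=X=\mathbb R^3$, let $A$ be the identity, and take $\Psi=\|\cdot\|_1$, $\alpha=1$, $C=2000$ and $y^\delta=0\in\mathbb R^7$. Put

$$T(g)=(\cos g,\ \sin g,\ \psi(g)),$$

with componentwise trigonometric functions and a scalar function $\psi$ to be constructed. Every $T'(g)$ is injective. Write $\mathbf 1=(1,1,1)$ and $\Delta_k=g_{k+1}-g_k$. In the open positive octant, (2.3) reads

$$\psi(g_k)\nabla\psi(g_{k+1})=-\mathbf 1-u_k,\qquad u_k=C\Delta_k-\sin\Delta_k. \tag{6.1}$$

Choose orthonormal vectors $f,f'\perp\mathbf 1$. For $k\ge k_0$, prescribe

$$g_k=3\cdot\mathbf 1+\Big(1+\frac1{\log k}\Big)\big(\cos(\log k)f+\sin(\log k)f'\big).$$

Starting from $\psi_{k_0}=1$, define

$$a_{k+1}=-\frac{\mathbf 1+u_k}{\psi_k},\qquad \psi_{k+1}=\psi_k+\langle a_{k+1},\Delta_k\rangle=\psi_k-\frac{\langle u_k,\Delta_k\rangle}{\psi_k}.$$

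We have $\Delta_k=O(k^{-1})$ and $\Delta_{k+1}-\Delta_k=O(k^{-2})$. For large $k_0$, it follows that $\psi_k\in[\frac12,1]$, that $\|a_k\|\le4$, and that the increments of $\psi_k$ and $a_k$ are $O(k^{-2})$.

Let $k_0<i<j$ and $t=\min\{1,\log(j/i)\}$. With constants independent of $k_0$,

$$\|a_j-a_i\|=O(t/i),\qquad |\psi_j-\psi_i-\langle a_i,g_j-g_i\rangle|=O(t^2/i),\qquad \|g_j-g_i\|\ge \frac{ct}{\log^2i} .$$

The first estimate follows by summing increments. If $t<1$, the second follows by writing the remainder as $\sum_{k=i}^{j-1}\langle a_{k+1}-a_i,\Delta_k\rangle$, and the third follows by comparing angles. If $t=1$, both $\psi_j-\psi_i$ and $\langle a_i,g_j-g_i\rangle$ are $O(1/i)$, the latter because $g_j-g_i\perp\mathbf 1$. The third estimate then follows by comparing radii.

The Whitney–Glaeser theorem (see [3]) states that data with

$$\|a_j-a_i\|\le\epsilon\|g_j-g_i\|,\qquad|\psi_j-\psi_i-\langle a_i,g_j-g_i\rangle|\le\epsilon\|g_j-g_i\|^2$$

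for all $i,j$ are the values and gradients of a function whose gradient is $O(\epsilon)$–Lipschitz. Our estimates give these conditions with $\epsilon=O(\log^4k_0/k_0)$; the case $i>j$ follows from the case $i<j$ after doubling $\epsilon$. For large $k_0$ we thus obtain $\psi$ with $1$–Lipschitz gradient, $\psi(g_k)=\psi_k$ and $\nabla\psi(g_k)=a_k$ for $k>k_0$.

Now (1.3) holds with $L=2$, and $J(g_{k_0+1})\le11$. On $\{\|g\|_1\le11\}$ we have $\|\nabla\psi\|\le24$, hence $\|T'\|^2\le577$. Thus $C=2000$ satisfies (2.2). By (6.1) and Lemma 1, the points $g_k$, $k>k_0$, are exactly the iterates (1.6). They accumulate at every point of a circle.

Finally, injectivity cannot simply be omitted from Theorem 9 in model (D).

**Example 14 (a derivative with a kernel).** On $\mathbb R^2$, let $A$ be the identity, $\alpha=1$ and $\Psi=\|\cdot\|_1$. Put

$$T(a,b)=a+b-\phi(a-b),\qquad \phi(u)=\frac{u^4}{1+u^4}.$$

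Then

$$J=\tfrac12(y^\delta-T)^2+T+\phi(a-b)+\big(|a|+|b|-a-b\big).$$

For every $y^\delta>1$, the unique minimizer is $g^\star=\frac12(y^\delta-1)(1,1)$. It is also the only critical point in the open positive quadrant. Iterates $(a_k,b_k)$ that start close to $g^\star$ stay in a compact subset of this quadrant, and they converge to $g^\star$ by Lemma 3.

By (2.3), the differences $u_k=a_k-b_k$ satisfy

$$C(u_k-u_{k+1})=2\phi'(u_{k+1})\big(y^\delta-T(a_k,b_k)\big)=O(|u_{k+1}|^3).$$

If $u_0\ne0$, then all $u_k$ are nonzero and $u_{k+1}/u_k\to1$. Linear convergence therefore fails for an open set of data.
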